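# Exact Detection Boundaries for Homogeneity Tests of Replicated Stationary Processes under a Strong Invariance Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qayed and Han (2020) test the equality of the covariance matrices of several stationary processes from replicated records of length $p$. Their argument rests on a Brownian approximation of partial sums with almost sure error $o(p^{1/r})$, $r>2$. We determine what can be detected by tests that are asymptotically valid for every stationary function of i.i.d. variables with this approximation, a finite $r$th moment and summable covariances. The alternatives add Gaussian white noise of small variance to one population, and $n$ is the smallest sample size.

For equality of long-run variances, the detection boundary is $p^{-(r-2)/(4r)}$ whatever the sample sizes, so replicates do not improve the rate at all. For equality of covariance matrices, it is the smaller of this quantity and $n^{-\min(1/2,\,1-2/r)}$. For equality of long-run variances of Gaussian processes, replicates do help, but only up to order $p^{(r-2)/(r+2)}$ of them. All three boundaries are exact, with no logarithmic gaps.

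## 1 Introduction

Pooling several multivariate samples is usually justified by first checking that they share a covariance structure. When each observation is a long record, such as a physiological signal, the dimension $p$ is the length of the record, and normality is rarely credible. An experimenter may then collect longer records or more of them. This paper asks what each choice gains when little is known about the records beyond a Brownian approximation of their partial sums.

Let $\Sigma_i$ be the $p\times p$ covariance matrix of the $i$th of $k$ populations, from which $n_i$ records are drawn. The hypothesis

$$H_0:\ \Sigma_1=\dots=\Sigma_k \tag{1}$$

was treated by Box (1949) for normal data of fixed dimension. Schott (2007) and Srivastava and Yanagihara (2010) allowed the dimension to grow, and Ahmad (2017) removed normality. For stationary records, Qayed and Han (2020) proposed a modified $M$ test $L_k$, which is Bartlett's statistic computed from the record totals. They state a $\chi^2_{k-1}$ null limit under the condition $p\ge c\,n_{\max}^{3r/(r-2)}$.

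Their dependence assumptions enter the argument only through the strong invariance principle of Berkes, Liu and Wu (2014). Likewise, (1) enters only through its consequence

$$H_0':\ \sigma_1^2=\dots=\sigma_k^2, \tag{2}$$

where $\sigma_i^2$ is the long-run variance of population $i$.

For a single record, deriving properties of variance estimators from a strong invariance principle is standard. See Damerdji (1995), Flegal and Jones (2010), and Pengel and Bierkens (2021). In the other direction, Müller (2007) showed that consistent long-run variance estimators are not robust when only a functional limit theorem is assumed.

Minimax tests for stationary Gaussian data under smoothness assumptions were given by Butucea and Zgheib (2016) for replicated records, and by Nadin, Krivobokova and Enikeeva (2026) for two samples. In the former work the rate depends on the total number $np$ of observations. We know of no earlier result giving the value of replicates under a strong invariance principle.

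We show that it is quite different. Put $n=\min_i n_i$ and

$$\kappa=\frac{r-2}{4r},\qquad \nu=\min\Big\{\frac12,\,1-\frac2r\Big\},\qquad d_*=\min\big\{n,\ \lfloor p^{(r-2)/(r+2)}\rfloor\big\}.$$

For the classes and white-noise alternatives of Section 2, the detection boundaries are as follows.

| Hypothesis | Processes | Boundary |
|---|---|---|
| $H_0'$ | not necessarily Gaussian | $p^{-\kappa}$ |
| $H_0$ | not necessarily Gaussian | $\min\{p^{-\kappa},\,n^{-\nu}\}$ |
| $H_0'$ | Gaussian | $(d_*p)^{-\kappa}$ |

The upper bound in the first row is the usual batch-means calculation for one record. Our contribution is the dependence on the sample sizes, above all the lower bounds, which hold however fast the $n_i$ grow. These bounds concern the class defined by the invariance principle. We do not claim them for the smaller class defined by the dependence conditions of Berkes, Liu and Wu.

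Section 2 defines the processes and a blocked $M$ test. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The stationary processes and a blocked $M$ test

Fix $r>2$ and $k\ge2$. Let $\mathcal K_r$ be the class of processes

$$X_t=G(\dots,\varepsilon_{t-1},\varepsilon_t,\varepsilon_{t+1},\dots),\qquad t\in\mathbb Z,$$

with $G$ measurable and $\varepsilon_t$ i.i.d., that have the following properties.

* $EX_0=0$ and $E|X_0|^r<\infty$.
* The covariances $\gamma(u)=EX_0X_u$ are absolutely summable, and $\sigma^2=\sum_u\gamma(u)>0$.
* On a suitable probability space there is a standard Brownian motion $\mathbb B$ with

$$X_1+\dots+X_t-\sigma\mathbb B(t)=o(t^{1/r})\quad\text{a.s.} \tag{3}$$

Every G-stationary process of Qayed and Han with $\sigma^2>0$ belongs to $\mathcal K_r$. We write $\mathcal N_r$ for the Gaussian members of $\mathcal K_r$. Below, *white noise* means an i.i.d. $N(0,1)$ sequence.

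A *configuration* $\mathbf X=(X^{(1)},\dots,X^{(k)})$ is a list of $k$ processes that does not depend on $p$. We observe $n_i$ copies of $(X^{(i)}_1,\dots,X^{(i)}_p)$, called records, and all records are independent. The sizes $n_i=n_i(p)\ge1$ are arbitrary, and limits are taken as $p\to\infty$. A configuration satisfies $H_0$ if (1) holds for every $p$.

Let $\mathbf X[i,\delta]$ be obtained by replacing $X^{(i)}$ with $X^{(i)}+\sqrt\delta Z$, where $Z$ is an independent white noise. This adds $\delta I$ to $\Sigma_i$ and $\delta$ to $\sigma_i^2$.

**Definition 2.1.** For a given hypothesis and class of processes, $\psi_p$ is the *detection boundary* if the following hold for every $\alpha\in(0,1)$.

**(U)** There is a sequence of tests whose rejection probability tends to $\alpha$ at every null configuration $\mathbf X$, and tends to one at every $\mathbf X[i,\delta_p]$ with $\mathbf X$ null, $\delta_p\le1$ and $\delta_p/\psi_p\to\infty$.

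**(L)** Let $\phi_p$ be any tests, possibly randomized, with $\limsup E_{\mathbf X}\phi_p\le\alpha$ at every null configuration. Let $\delta_p>0$ satisfy $\liminf\delta_p/\psi_p=0$. Then there are a null configuration $\mathbf X$ and an index $i$ such that
$$\liminf_{p\to\infty}E_{\mathbf X[i,\delta_p]}\phi_p\le\alpha .$$

Thus (L) applies even to tests that are valid only pointwise, and one fixed configuration witnesses the failure.

To define the test, take an integer $1\le d\le d_*$ and put
$$h=\lceil(dp)^{1/2+1/r}\rceil,\qquad m=\lfloor p/h\rfloor .$$
Then $h\le p$ and

$$dm\asymp(dp)^{2\kappa}\asymp h^{(r-2)/(r+2)}. \tag{4}$$

From each of the first $d$ records of population $i$, take $m$ consecutive blocks of length $h$. Let $T_{ilb}$ be the sum over block $b$ of record $l$, and set

$$\hat S_i=\frac1{dmh}\sum_{l=1}^d\sum_{b=1}^mT_{ilb}^2,\qquad
L_{k,d}=dm\Big\{k\log\Big(\frac1k\sum_{i=1}^k\hat S_i\Big)-\sum_{i=1}^k\log\hat S_i\Big\}. \tag{5}$$

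We put $L_{k,d}=\infty$ if some $\hat S_i$ vanishes. The test rejects when $L_{k,d}$ exceeds the upper $\alpha$ quantile of $\chi^2_{k-1}$.

## 3 Main results

We begin with equality of long-run variances.

**Theorem 3.1.** *For arbitrary sample sizes, the detection boundary for $H_0'$ in $\mathcal K_r$ is $p^{-\kappa}$. It is attained by $L_{k,1}$.*

**Remark 3.1.** One record per population therefore gives the same rate as any number of records. The reason is the following example, constructed in Lemmas A.3 and A.4. Given $\eta>0$ and $0<\delta\le c_\eta p^{-\kappa}$, there are processes in $\mathcal K_r$ with $\sigma^2=1$ such that:

* with probability at least $1-\eta$, the error in (3) is at most $2t^{1/r}$ for all $t\ge1$;
* the law of a record of length $p$ is as close as we please, in the weak topology, to $N(0,(1+\delta)I)$.

The accuracy in the second property is chosen after $p$, $\delta$ and the sample sizes. A bound of the usual type, with a fixed small distance between single records, would be overcome by replication.

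For the full hypothesis (1), replicates can be used to compare marginal variances. Let $\hat\gamma_i$ be the average of the $np$ squared entries of the first $n$ records of population $i$.

**Theorem 3.2.** *For arbitrary sample sizes, the detection boundary for $H_0$ in $\mathcal K_r$ is $\min\{p^{-\kappa},n^{-\nu}\}$. It is attained by the test that rejects if $L_{k,1}$ rejects or $\max_{i,j}|\hat\gamma_i-\hat\gamma_j|>n^{-\nu}$.*

The two terms balance at $p=n^{2r/(r-2)}$ when $r\ge4$, and at $p=n^4$ when $2<r\le4$.

The next theorem shows that the phenomenon in Theorem 3.1 is caused by non-normality.

**Theorem 3.3.** *For arbitrary sample sizes, the detection boundary for $H_0'$ in $\mathcal N_r$ is*
$$(d_*p)^{-\kappa}\asymp\max\big\{(np)^{-(r-2)/(4r)},\ p^{-(r-2)/(2r+4)}\big\}.$$
*It is attained by $L_{k,d_*}$.*

The statistic $L_k$ compares sample variances of record totals, so its natural scale of detection is $n^{-1/2}$. The theorems tell us when this scale can be reached and when it can be passed.

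**Corollary 3.1.** *Suppose that $n\to\infty$.*

1. *For $H_0'$ in $\mathcal K_r$, property (U) holds with $\psi_p=n^{-1/2}$ if and only if $p\ge c\,n^{2r/(r-2)}$ for some $c>0$.*
2. *For $H_0'$ in $\mathcal N_r$, it holds if and only if $p\ge c\,n^{(r+2)/(r-2)}$ for some $c>0$.*
3. *For $H_0$ in $\mathcal K_r$, the detection boundary is $o(n^{-1/2})$ if and only if $p/n^{2r/(r-2)}\to\infty$.*

**Remark 3.2.** Under the condition $p\ge c\,n_{\max}^{3r/(r-2)}$ of Qayed and Han, we have $p^{-\kappa}=O(n^{-3/4})$. Throughout their regime, $L_{k,1}$ thus detects differences polynomially smaller than $n^{-1/2}$. Its null limit needs no relation between $p$ and the $n_i$.

**Example 1.** Let $r=4$. The condition of Qayed and Han is $p\ge c\,n_{\max}^6$. Root-$n$ testing of $H_0'$ is possible exactly when $p\ge cn^4$ in $\mathcal K_4$, and exactly when $p\ge cn^3$ in $\mathcal N_4$. If $n\ge p$, the boundary for $H_0'$ is $p^{-1/8}$ in $\mathcal K_4$ and $p^{-1/6}$ in $\mathcal N_4$, however large $n$ is.

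**Remark 3.3.** Several ingredients of the proofs have precedents.

* Approximating a Brownian path uniformly by a function of small energy is the taut-string problem of Lifshits and Setterqvist (2015). We use a simple dyadic substitute.
* Sequences that are locally independent but behave differently in the long run appear in Janson (1988) and Bradley and Pruss (2009).
* Lemma A.4 is a Rokhlin tower construction.
* Randomizing infinitely many components to obtain one fixed bad distribution is the method of individual lower bounds; see Antos, Györfi and Kohler (2000).
* The term $n^{-\nu}$ is the usual rate for a mean with $r/2$ moments; see Devroye, Lerasle, Lugosi and Oliveira (2016).

The new step is a coupling whose likelihood ratio is bounded above pointwise (Lemma A.2). This bound allows a rare regime to cancel the change of law exactly (Lemma A.3).

## 4 Concluding remarks

We have found the exact limits of homogeneity testing against white-noise alternatives when validity is required over the class defined by (3). Without normality, the rate for comparing long-run variances depends only on the length of the records. With normality, it improves with the number of records until that number reaches order $p^{(r-2)/(r+2)}$.

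A test that beats these rates must be invalid somewhere in the class, so its justification has to use further assumptions. The results concern rates only, and they are not advice to discard records in a finite sample.

## 5 Appendix

Constants $C$ depend only on $r$, and $C_q$ only on $q$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\mu_r$ for the $L^r$ norm of $N(0,1)$, and TV for total variation distance.

For a vector $x$, let $|x|$ be its Euclidean norm, let $\|x\|_*=\max_t|x_1+\dots+x_t|$, and let $\Pi x=x-\bar x\mathbf 1$. If probability measures satisfy $Q\le e^aP$, then $\mathrm{TV}(P,Q)\le a$.

Innovations with values in a standard Borel space can be coded as real variables. Partial sums of white noise can be embedded in a Brownian motion. We use both facts without comment.

### A.1. Proof of the upper bounds

Let $\sigma_i^2$ include the variance of any added noise. Suppose that

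$$\sqrt{dm}\,(\hat S_i/\sigma_i^2-1)\Rightarrow N(0,2),\qquad 1\le i\le k. \tag{A.1}$$

Under $H_0'$, put $y_i=\hat S_i/\sigma_i^2-1$. Taylor expansion and independence give
$$L_{k,d}=\tfrac12dm\sum_i(y_i-\bar y)^2+o_P(1)\Rightarrow\chi^2_{k-1}.$$
For the power, replace $\hat S_i$ and $\hat S_j$ by their average and apply the arithmetic–geometric mean inequality. This gives
$$L_{k,d}\ge dm\log\frac{(\hat S_i+\hat S_j)^2}{4\hat S_i\hat S_j}\ge dm\Big(\frac{\hat S_i-\hat S_j}{\hat S_i+\hat S_j}\Big)^2 .$$
By (4), it follows that (A.1) implies (U) with $\psi_p=(dp)^{-\kappa}$.

**Theorem 3.1.** Consider one record with any number $m$ of blocks of length $h$. The triangle inequality in $\mathbb R^m$ gives
$$\big|\hat S^{1/2}-\sigma(\chi^2_m/m)^{1/2}\big|\le2h^{-1/2}\max_{t\le mh}|X_1+\dots+X_t-\sigma\mathbb B(t)|,$$
where $\chi_m^2$ is formed from the increments of $\mathbb B$. By (3), the right side is $o(h^{-1/2}(mh)^{1/r})$ a.s. Hence

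$$\text{(A.1) holds for }d=1\text{ whenever }m\to\infty\text{ and }m=O(h^{(r-2)/(r+2)}). \tag{A.2}$$

Adding $\sqrt{\delta_p}Z$ changes the variance of the Brownian motion but leaves the approximation error unchanged. So (A.2) also holds under the alternatives, and by (4) it applies to $L_{k,1}$.

**Theorem 3.2.** Let $q=\min\{2,r/2\}$, so that $\nu=1-1/q$. The inequality of von Bahr and Esseen (1965) states that $E|\sum\xi_l|^q\le2\sum E|\xi_l|^q$ for independent centered variables and $1\le q\le2$. With the $L^q$ ergodic theorem, it yields
$$n^\nu\|\hat\gamma-\gamma(0)\|_q\le2\Big\|\frac1p\sum_{t\le p}X_t^2-\gamma(0)\Big\|_q\to0 .$$
The same argument for $X_tZ_t$ and $Z_t^2$ shows that $\hat\gamma=\gamma(0)+\delta_p+o_P(n^{-\nu})$ after noise is added.

The additional rejection rule therefore has size tending to zero under $H_0$, and power tending to one if $n^\nu\delta_p\to\infty$. To finish, split the dimensions according to which of $p^{-\kappa}$ and $n^{-\nu}$ is smaller.

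**Theorem 3.3.** Let $v_h=\operatorname{Var}(X_1+\dots+X_h)/h$, and let
$$\epsilon_h=\sum_u\min(1,|u|/h)\,|\gamma(u)|,$$
which tends to zero. The covariance matrix of the $dm$ variables $T_{ilb}/\sqrt h$ has diagonal entries $v_h$, with $|v_h-\sigma^2|\le\epsilon_h$. Its off-diagonal absolute row sums are at most $\epsilon_h$. All its eigenvalues are therefore within $2\epsilon_h$ of $\sigma^2$. For a Gaussian process, diagonalization gives

$$\sqrt{dm}\,(\hat S-v_h)/\sigma^2\Rightarrow N(0,2)\qquad\text{whenever }h\to\infty,\ dm\to\infty. \tag{A.3}$$

Apply both (A.2) and (A.3) to an auxiliary record with $d=1$ and $m=\lceil h^{(r-2)/(r+2)}\rceil$. The two centerings give the same limit law, so
$$v_h-\sigma^2=o\big(h^{-(r-2)/(2r+4)}\big).$$
By (4), this is $o((dm)^{-1/2})$ for the blocks used in $L_{k,d_*}$. Thus (A.3) implies (A.1). Added noise increases $v_h$, $\sigma^2$ and every eigenvalue by exactly $\delta_p$, so the argument also covers the alternatives. ∎

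### A.2. A reduction for the lower bounds

Call $X\in\mathcal K_r$ an *$\eta$-component* if $\sigma^2=1$, $\|X_0\|_r\le7\mu_r$, $\sum|\gamma(u)|\le5$, and $X$ can be coupled with a white noise $Z$ so that
$$\sum_{s=1}^t(X_s-Z_s)=o(t^{1/r})\ \text{ a.s.},\qquad
P\Big(\Big|\sum_{s=1}^t(X_s-Z_s)\Big|\le2t^{1/r}\text{ for all }t\ge1\Big)\ge1-\eta .$$

In proving (L), we restrict $p$ to an infinite set along which $\delta_p/\psi_p\to0$ and the same population has the smallest sample. We number that population first, so that $n_1=n$.

**Lemma A.1.** *Suppose there are dimensions $p_1<p_2<\cdots$ in this set and $2^{-j}$-components $A_j,B_j$ with the following property. At dimension $p_j$, the laws of $n$ independent records of*

$$Z+2^{-j}B_j\qquad\text{and of}\qquad Z+2^{-j}A_j+\sqrt{\delta_{p_j}}\,Z' \tag{A.4}$$

*are within $2^{-j}$ in TV, where $Z,Z'$ are independent white noises, independent of the components.*

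*Then (L) holds for $H_0'$ in $\mathcal K_r$. It holds for $H_0$ if $A_j$ and $B_j$ have the same covariances for every $j$. It holds for $H_0'$ in $\mathcal N_r$ if all components are Gaussian.*

**Proof.** Take all processes independent. For $\omega\in\{0,1\}^{\mathbb N}$, define
$$X^\omega=Z+\sum_{j\ge1}2^{-j}\{(1-\omega_j)A_j+\omega_jB_j\}.$$
The series converges a.s. and in $L^r$. Its covariances are absolutely summable, with sum $4/3$.

Couple the components independently. By the Borel–Cantelli lemma, almost surely all but finitely many of them obey the bound $2t^{1/r}$ for all $t$. Dominated convergence in $j$ then gives (3). Hence $X^\omega\in\mathcal K_r$, and $(X^\omega,X^{\mathbf 0},\dots,X^{\mathbf 0})$ is a null configuration of the required kind.

Let $a_j(\omega)$ be its rejection probability at dimension $p_j$. Let $b_j(\omega)$ be the rejection probability after noise of variance $\delta_{p_j}$ is added to the first population. If $\omega_j=0$ and $\omega'$ differs from $\omega$ only at $j$, then (A.4) gives $b_j(\omega)\le a_j(\omega')+2^{-j}$.

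Now let the $\omega_j$ be independent fair bits. Then
$$E\big[(b_j-\alpha)1\{\omega_j=0\}\big]\le E(a_j-\alpha)_++2^{-j}\to0,$$
by pointwise validity and dominated convergence.

Put $b=\liminf_j b_j$. Dominated convergence gives $E(b-b_j)_+\to0$. Since the variables $1-2\omega_j$ are orthonormal,
$$E[(b-\alpha)1\{\omega_j=0\}]\to\tfrac12E(b-\alpha).$$
Therefore $Eb\le\alpha$, and $b(\omega)\le\alpha$ for some $\omega$. ∎

### A.3. A coupling with bounded likelihood ratio

For a dyadic interval $J$ of integers with $|J|\ge2$, let $e_J$ be the Haar vector. It equals $|J|^{-1/2}$ on the left half of $J$ and $-|J|^{-1/2}$ on the right half. For any dyadic $J$, put
$$R_J(x)=\max_{t\in J}\Big|\sum_{s\in J,\ s\le t}(x_s-\bar x_J)\Big|,$$
where $\bar x_J$ is the average of $x$ over $J$. Both $R_J(x)$ and $\langle x,e_J\rangle$ are unchanged when a constant is added to $x$. For white noise, Doob's inequality gives $\|R_J\|_q\le C_q|J|^{1/2}$.

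Suppose a dyadic interval is bisected repeatedly by some rule. Let $u$ equal the average of $x$ on each terminal interval. Then

$$u=\bar x\mathbf 1+\sum_{J\text{ bisected}}\langle x,e_J\rangle e_J . \tag{A.5}$$

The partial sums of $x-u$ vanish at the end of each terminal interval $J$, and inside it they are bounded by $R_J(x)$.

Call a random vector $Y\in\mathbb R^h$ *balanced* if the sum of its entries is $N(0,h)$ and is independent of $\Pi Y$. A concatenation of i.i.d. balanced vectors is balanced, because the mean of i.i.d. normal variables is independent of the residuals.

**Lemma A.2.** *Let $h$ be a power of two and let $\delta,\theta\in(0,1]$. There is a pair $(Y,Z)$ in which $Z\sim N(0,I_h)$, $Y$ is centered and balanced, and*
$$\sum_tY_t=\sum_tZ_t,\qquad
\operatorname{Law}(Y)\le e^{4\theta+\delta}N(0,(1+\delta)I_h),\qquad
\big\|\,\|Y-Z\|_*\big\|_r\le\frac{C\delta^2\sqrt h}{\theta}.$$

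**Proof.** For $h=1$, take $Y=Z$. Otherwise let $U,W$ be standard Gaussian vectors in $\mathbf 1^\perp$ and let $\zeta\sim N(0,1)$, all independent. Put $\beta=\sqrt{1+2\delta}-1\le\delta$.

*Approximating $U$.* For $a>0$, start from $\{1,\dots,h\}$ and bisect each interval $J$ that is reached and has $R_J(U)>a$. Let $u_a$ be the resulting vector (A.5). Then $\|U-u_a\|_*\le a$ and
$$|u_a|^2\le\sum_J\langle U,e_J\rangle^2\,1\{R_J(U)>a\}.$$
Bound the indicator by $\min(1,R_J^4/a^4)$ and apply Hölder's inequality. For $q\ge1$ this gives

$$\big\||u_a|^2\big\|_q\le C_q\sum_{i\ge1}\frac h{2^i}\min\Big(1,\frac{4^i}{a^4}\Big)\le\frac{C_qh}{a^2}. \tag{A.6}$$

For $j\ge1$, set $a_j=4^j\beta\sqrt h/\theta$ and $v_j=\beta u_{a_j}$. By (A.6), $\||v_j|\|_{4r}\le C\theta4^{-j}$.

*Choosing a level.* Define
$$g_j(w)=1\{|v_j|\le\theta2^{-j}\}\,\min\Big\{1,\Big(2-\frac{|\langle v_j,w\rangle|}{\theta}\Big)_+\Big\}.$$
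Given $(U,W)$, perform independent trials with success probabilities $g_1(W),g_2(W),\dots$, and let $\tau$ be the index of the first success. By Markov's inequality,
$$P(\tau>j)\le P(|v_j|>\theta2^{-j})+P(|\langle v_j,W\rangle|>\theta)\le C2^{-4rj}.$$
Hence $\|4^\tau\|_r\le C$. Now put
$$Z=\frac{U+W}{\sqrt2}+\frac{\zeta\mathbf 1}{\sqrt h},\qquad
Y=\frac{(1+\beta)U+W-v_\tau}{\sqrt2}+\frac{\zeta\mathbf 1}{\sqrt h}.$$
The two sums agree, and $Y$ is balanced. Changing the signs of $U,W,\zeta$ leaves every $g_j(W)$ unchanged, so $Y$ is symmetric. Moreover,
$$\|Y-Z\|_*\le\beta a_\tau\le4^\tau\delta^2\sqrt h/\theta,$$
which proves the moment bound.

*Bounding the density.* Condition on $U$, and put $f_j=g_j\prod_{i<j}(1-g_i)$. The density of $W-v_\tau$ with respect to the law of $W$ is
$$\sum_jf_j(x+v_j)\exp\big\{-\langle v_j,x+v_j\rangle+|v_j|^2/2\big\}.$$
Only indices with $|v_j|\le\theta2^{-j}$ contribute. In each nonzero term $|\langle v_j,x+v_j\rangle|\le2\theta$, so the exponential is at most $e^{3\theta}$.

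Each $g_j$ takes values in $[0,1]$ and is $2^{-j}$-Lipschitz. Each $f_j$ is therefore 1-Lipschitz. Summing over the contributing indices gives
$$\sum_jf_j(x+v_j)\le\sum_jf_j(x)+\sum_j\theta2^{-j}\le1+\theta .$$
Thus $\operatorname{Law}(U,W-v_\tau)\le e^{4\theta}\operatorname{Law}(U,W)$.

Since $\{(1+\beta)^2+1\}/2=1+\delta$, it follows that $\operatorname{Law}(\Pi Y)\le e^{4\theta}N(0,(1+\delta)\Pi)$. For the remaining coordinate $\zeta$, use $N(0,1)\le e^\delta N(0,1+\delta)$. ∎

### A.4. Stationary processes with prescribed records

An *$\eta$-pattern* consists of a sequence $V=(V_t)_{t\ge1}$, a length $\ell$, and a random label taking finitely many values, one of which is called good. We require the following.

* **(P1)** The $V_t$ are uncorrelated, have a common variance $a\in[1,2]$, and satisfy $\|V_t\|_r\le3\mu_r$.
* **(P2)** Given the label, the consecutive cells of length $\ell$ are i.i.d. and centered. The label is good with probability at least $1-\eta$, and given the good label the cells are balanced.
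* **(P3)** Given the good label, for each $s\ge0$ the sequence $(V_{s+t})_{t\ge1}$ can be coupled with a white noise $Z$ so that, with probability at least $1-\eta$,
$$\Big|\sum_{i=1}^t(V_{s+i}-Z_i)\Big|\le t^{1/r}\quad\text{for all }t\ge1.$$

**Lemma A.3.** *For each $\eta\in(0,1/2)$ there is $c_\eta>0$, depending only on $\eta$ and $r$, with the following property. If $0<\delta\le c_\eta p^{-\kappa}$, there is an $\eta$-pattern $Y$ in which any $p$ consecutive terms are exactly i.i.d. $N(0,1+\delta)$.*

**Proof.** Let $h\in[p,2p)$ be a power of two. Let $\theta\le\eta/40$, to be fixed below, and assume $\delta\le\theta$. Write $P_0=N(0,(1+\delta)I_h)$, and let $P_1$ be the law constructed in Lemma A.2. Then
$$P_1\le e^{5\theta}P_0\le(1+\eta/2)P_0 .$$

*The sequence.* Put
$$P_\lambda=P_0+\lambda(P_1-P_0),\qquad z=\frac{1-\eta}{\eta},\qquad \lambda_\pm=-z\pm\sqrt{z^2+z}.$$
We have $0<\lambda_+<1$ and $-2/\eta\le\lambda_-<0$. The bound on $P_1$ therefore makes both $P_{\lambda_+}$ and $P_{\lambda_-}$ probability measures. They are centered.

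The label selects one of three sequences $(\lambda_1,\lambda_2,\dots)$:

* with probability $1-\eta$, the good sequence $(1,1,1,\dots)$;
* with probability $\eta/2$ each, $(\lambda_+,\lambda_-,\lambda_+,\dots)$ or $(\lambda_-,\lambda_+,\lambda_-,\dots)$.

Given the label, let $Y$ consist of independent blocks of length $h$, the $b$th having law $P_{\lambda_b}$. Since $(\lambda_++\lambda_-)/2=\lambda_+\lambda_-=-z$,
$$E\lambda_b=E\lambda_b\lambda_{b+1}=1-\eta-\eta z=0 .$$
Any two adjacent blocks therefore have law
$$E(P_{\lambda_b}\otimes P_{\lambda_{b+1}})=P_0\otimes P_0.$$
This proves the assertion about $p$ consecutive terms. Distinct blocks are conditionally independent and centered, so they are uncorrelated. Hence (P1) and (P2) hold with $\ell=2h$.

*Proof of (P3).* We first build a coupling for early times. On each interval $[2^i,2^{i+1})$, $0\le i\le\log_2h$, use an independent pair from Lemma A.2 with parameter $\theta_i=\theta(2^i/h)^\kappa$. Call the concatenations $Y'$ and $Z'$. The law of $Y'$ is within $C\theta+\delta\log_2(2h)$ of $N(0,(1+\delta)I)$ in TV.

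The partial sums of $Y'-Z'$ vanish at the end of each interval. Since $1/2-1/r=2\kappa$,
$$\Big\|\max_{t<2h}t^{-1/r}\Big|\sum_{s\le t}(Y'_s-Z'_s)\Big|\Big\|_r
\le C\sum_i\frac{\delta^22^{2\kappa i}}{\theta_i}\le\frac{C\delta^2h^{2\kappa}}\theta .$$

Now condition on the good label and shift $Y$ by any fixed amount. Let $t_0\in[h,2h)$ be a time at which a block of the shifted sequence ends. The first $t_0$ terms meet at most two blocks, so their law is within $10\theta$ of $N(0,(1+\delta)I)$. They can therefore be made equal to the first $t_0$ terms of $Y'$, except with probability $C\theta+\delta\log_2(2h)$.

Use $Z'$ as the white noise up to time $t_0$. On each later block, independently use the coupling of Lemma A.2 with parameter $\theta$. Let $\Delta_b$ be the value of $\|Y-Z\|_*$ on the $b$th such block. This block begins after time $bh$ and has total discrepancy zero. Also,
$$\sum_{b\ge1}P\big(\Delta_b>\tfrac12(bh)^{1/r}\big)\le\frac{2^rE\Delta_1^r}h\le C\Big(\frac{\delta^2h^{2\kappa}}\theta\Big)^r .$$

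Allow an error of $\frac12t^{1/r}$ for the early part and the same for the current block. The bound in (P3) then fails with probability at most
$$C\theta+\delta\log_2(2h)+C(\delta^2h^{2\kappa}/\theta)^r .$$
This is at most $\eta$ if we first take $\theta$ to be a small multiple of $\eta$, and then take $c_\eta$ small. ∎

**Lemma A.4.** *Let $V$ be an $\eta$-pattern with variance $a$ and cell length $\ell$. For each multiple $N$ of $\ell$ and every sufficiently large multiple $T$ of $N$, there is a $4\eta$-component $X^{N,T}$ whose covariances depend only on $a,N,T$. If all stretches of $p$ consecutive terms of $V$ have the same law, then $(X^{N,T}_1,\dots,X^{N,T}_p)$ converges weakly to that law as $N\to\infty$, for any such choice of $T$.*

**Proof.** *Construction.* A *segment* is a vector
$$\Pi(V_1,\dots,V_N)+\zeta\mathbf 1/\sqrt N,$$
with $\zeta\sim N(0,1)$ independent. A *run* is made by drawing one label and concatenating $T/N$ conditionally independent segments with that label. Given the good label, $(V_1,\dots,V_N)$ is balanced. A good run therefore has the conditional law of $(V_1,\dots,V_T)$.

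Mark the sites of $\mathbb Z$ independently with probability $T^{-2}$. Starting at each marked site, lay intervals of length $T$ end to end, for as long as they stay strictly before the next marked site. Fill these intervals with independent runs, and fill the remaining sites with independent $N(0,1)$ variables. Call the result $X=X^{N,T}$.

To see that $X$ has the form required in $\mathcal K_r$, let $\varepsilon_t$ carry the mark, a potential run starting at $t$, and a normal variable. An uncovered site has a mark among the next $T$ sites. So a given site is covered with probability $\rho\ge1-1/T$. By stationarity, the position of a covered site in its run is uniform.

*Moments and covariances.* The triangle inequality gives $\|X_0\|_r\le7\mu_r$. A segment has covariance matrix $\Gamma=aI-(a-1)\mathbf 1\mathbf 1^\top/N$. Given the marks and labels, distinct segments are independent and centered. Therefore, for $u\ge0$,
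$$\gamma(u)=\frac\rho N\sum_{s=1}^{N-u}\Gamma_{s,s+u}+(1-\rho)1\{u=0\}.$$
This depends only on $a,N,T$. Each row of $\Gamma$ has sum one and absolute sum at most three, so $\sigma^2=1$ and $\sum|\gamma(u)|\le3$.

*Records.* The sites $1,\dots,p$ lie in one segment with probability at least $1-1/T-p/N$. A segment differs from $(V_1,\dots,V_N)$ by a constant vector whose entries have variance $(a+1)/N$. Weak convergence follows.

*Coupling.* Condition on the marks and labels. Pair each segment with $\Pi Z'+\zeta\mathbf 1/\sqrt N$, using the same $\zeta$ and a fresh $Z'\sim N(0,I_N)$. Pair each uncovered variable with itself.

The total discrepancy over a segment is zero. Its maximal partial sum $\Delta$ has one of finitely many conditional laws. These laws have finite $r$th moments and do not depend on $T$. Hence

$$\sum_{u\ge1}\max_{\text{label}}P(\Delta>\epsilon u^{1/r}\mid\text{label})<\infty\qquad\text{for every }\epsilon>0. \tag{A.7}$$

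We make one exception to this pairing. With probability at least $1-2\eta-1/T$, site 1 lies in a good run ending at a time $t_1\ge\eta T$. This event is determined by the marks and labels. On it, use the coupling (P3) on $[1,t_1]$.

The paired sequence is conditionally, and hence unconditionally, a white noise. By (A.7) and the Borel–Cantelli lemma, the cumulative discrepancy is $o(t^{1/r})$ a.s. It exceeds $2t^{1/r}$ at some time with probability at most
$$3\eta+\frac1T+\sum_{u\ge\eta T}\max_{\text{label}}P(\Delta>u^{1/r}\mid\text{label}).$$
This is at most $4\eta$ for large $T$. ∎

### A.5. Proof of the lower bounds in Theorems 3.1 and 3.2

We verify the hypothesis of Lemma A.1. Fix $j$, and put $\eta=2^{-j-3}$ and $\delta=4^j\delta_p$. In both theorems $\delta p^\kappa\to0$. For large $p$ we thus have $\delta\le\eta$, and Lemma A.3 supplies a pattern $Y$. Define
$$V^A=Z^{(1)}+\sqrt H\,\xi_AZ^{(2)},\qquad V^B=Y+\sqrt H\,\xi_BZ^{(2)}.$$
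Here $Z^{(1)},Z^{(2)}$ are white noises, $\xi_A,\xi_B$ are single Bernoulli variables with means $\pi_A,\pi_B$, and all ingredients are independent. The parameters are as follows.

| Case | $H$ | $\pi_A$ | $\pi_B$ |
|---|---|---|---|
| Theorem 3.1 | $0$ | $0$ | $0$ |
| Theorem 3.2, $r\ge4$ | $1$ | $\eta+\delta$ | $\eta$ |
| Theorem 3.2, $2<r<4$ | $\delta^{-2/(r-2)}$ | $\delta^{r/(r-2)}$ | $0$ |

Include the Bernoulli variable in the label, with zero as its good value. In every row $\pi_B\le\pi_A\le2\eta$ and $\pi_AH^{r/2}\le1$. Both sequences are therefore $2\eta$-patterns, with the cell length of $Y$. In the last two rows $H(\pi_A-\pi_B)=\delta$, so the two patterns have equal variances.

Any $p$ consecutive terms of $V^A+\sqrt\delta Z'$ have the mixture law $N(0,(1+\delta+H\xi_A)I)$. Those of $V^B$ have the mixture law $N(0,(1+\delta+H\xi_B)I)$. For $n$ records, the TV distance between these laws is at most
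$$\mathrm{TV}\big(\mathrm{Bernoulli}(\pi_A)^{\otimes n},\ \mathrm{Bernoulli}(\pi_B)^{\otimes n}\big).$$
In the first row this is zero. In the second it is at most $\{n\delta^2/(\eta(1-\eta))\}^{1/2}$, by Pinsker's inequality. In the third it is at most $n\delta^{r/(r-2)}$. The last two bounds tend to zero because $n^\nu\delta\to0$ in Theorem 3.2.

Choose $p_j>p_{j-1}$ at which the distance is at most $2^{-j-1}$. Now hold $p_j$ and $n$ fixed, and apply Lemma A.4 to both patterns with the same $N$ and $T$. This gives $2^{-j}$-components $A_j,B_j$. In the case of Theorem 3.2 they have identical covariances.

As $N\to\infty$, their records converge weakly to those of the patterns. After the independent white noise $Z$ in (A.4) is added, the densities converge pointwise. By Scheffé's lemma, the laws of $n$ records then converge in TV. The distance in (A.4) is therefore at most $2^{-j}$ for large $N$, and Lemma A.1 completes both proofs. ∎

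### A.6. Proof of the lower bound in Theorem 3.3

**Lemma A.5.** *Let $h\ge2$ be a power of two, let $0<\beta\le1$, and let $w_1,\dots,w_h\ge0$ have sum one. For independent white noises $U,W$, put*
$$\Xi_t=\beta\Big(U_t-\sum_{i=1}^hw_iU_{t-i}\Big),\qquad X=\frac{U+W+\Xi}{\sqrt2}.$$
*Then $X$ is a Gaussian $\eta$-component with $\eta^2\le C(\beta^2\log h+\beta^{r+2}h^{r/2-1})$.*

**Proof.** Set $w_i=0$ outside $\{1,\dots,h\}$. The covariances are

$$2\gamma(u)=\{1+(1+\beta)^2\}1\{u=0\}-\beta(1+\beta)w_{|u|}+\beta^2\sum_iw_iw_{i+|u|}. \tag{A.8}$$

Thus $\sigma^2=1$, $\sum|\gamma(u)|\le5$ and $\|X_0\|_r\le7\mu_r$.

We have $\Xi_t=D_t-D_{t-1}$ for the stationary sequence
$$D_t=\beta\sum_{i=0}^{h-1}(w_{i+1}+\dots+w_h)U_{t-i}.$$
Also, $\Xi$ is a combination of shifts of $U$ with total absolute weight $2\beta$. Hence

$$\|D_0\|_q\le C_q\beta\sqrt h,\qquad
\|\langle\Xi,e_J\rangle\|_q\le C_q\beta,\qquad
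\|R_J(\Xi)\|_q\le C_q\beta|J|^{1/2}. \tag{A.9}$$

Start from the intervals $(bh,(b+1)h]$, $b\ge0$. Bisect each interval $J=(x,y]$ that is reached and has $R_J(\Xi)>x^{1/r}$. Let $u$ be the sequence of averages of $\Xi$ over the terminal intervals.

Let $F$ interpolate linearly the values $D_{bh}1\{|D_{bh}|^r\le bh\}$ at the points $bh$. Then $F_0=0$, and $|F_t|\le t^{1/r}$ by concavity. Put $v_t=u_t-(F_t-F_{t-1})$. It follows that

$$\Big|\sum_{s=1}^t(\Xi_s-v_s)\Big|\le2t^{1/r}\qquad\text{for all }t\ge1. \tag{A.10}$$

By (A.5) and orthogonality,
$$|v|^2\le\frac4h\sum_{b\ge0}D_{bh}^2\,1\{|D_{bh}|^r>bh\}
+\sum_{\substack{J=(x,y]\\2\le|J|\le h}}\langle\Xi,e_J\rangle^2\,1\{R_J(\Xi)^r>x\}.$$
Use stationarity, the bound $\sum_{b\ge0}1\{y>bc\}\le1+y/c$, and (A.9). With $J_i=(0,2^i]$, we obtain
$$\begin{aligned}
E|v|^2&\le\frac4hE\Big[D_0^2\Big(1+\frac{|D_0|^r}h\Big)\Big]
+\sum_{i=1}^{\log_2h}E\Big[\langle\Xi,e_{J_i}\rangle^2\Big(1+\frac{R_{J_i}(\Xi)^r}{2^i}\Big)\Big]\\
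&\le C(\beta^2\log h+\beta^{r+2}h^{r/2-1}).
\end{aligned}$$
The same calculation without the squared factors shows that the expected number of nonzero indicators is finite. So $v$ has finite support a.s.

Condition on $U$, which determines $v$. If $v=0$, put $W'=W$. Otherwise let $g=\langle W,v\rangle/|v|$. From $g$ and independent randomness, construct $g'\sim N(0,1)$ maximally coupled with $g+|v|$, and put
$$W'=W+(g'-g)\,v/|v|.$$
Then $W'$ is a white noise independent of $U$, and $P(W'\ne W+v)\le E|v|$.

Take $Z=(U+W')/\sqrt2$. When $W'=W+v$, inequality (A.10) gives the required bound for all $t$. In every case $W'-W$ has finite support, so the cumulative discrepancy is $D_t/\sqrt2+O(1)$. This is $o(t^{1/r})$ a.s. by the Borel–Cantelli lemma. ∎

To prove the theorem, fix $j$ and put $\delta=4^j\delta_p$ and $\psi=(d_*p)^{-\kappa}$, so that $\delta/\psi\to0$. Let $A_j$ be white noise. Choose $B_j$ from Lemma A.5 according to the following two cases.

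*Case 1: $d_*=n$.* Let $h$ be the least power of two with $h\ge(np)^{1/2+1/r}$. Take $w_i=1/h$ and $\beta=\sqrt{1+2\delta}-1$. By (A.8),
$$|\gamma(u)-(1+\delta)1\{u=0\}|\le C\delta h^{-1}1\{|u|\le h\}.$$
Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of the covariance matrix of a record, divided by $1+\delta$. They satisfy $\sum(\lambda_i-1)^2\le Cp\delta^2/h$. Because of the independent term $W/\sqrt2$, they are all at least $1/4$.

The Kullback–Leibler divergence of $n$ records from $N(0,(1+\delta)I)^{\otimes n}$ is therefore
$$\frac n2\sum_i(\lambda_i-1-\log\lambda_i)\le\frac{Cnp\,\delta^2}h\le C(\delta/\psi)^2\to0 .$$
By Pinsker's inequality, the TV distance tends to zero.

*Case 2: $d_*<n$.* Let $h\in[p,2p)$ be a power of two. Take $w_h=1$, and choose $\beta>0$ with $\beta+\beta^2=\delta$. By (A.8), a record of $B_j$ is exactly $N(0,(1+\delta)I)$. The TV distance is zero for every $n$.

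In both cases $\beta\le\delta$ and $h\asymp(d_*p)^{1/2+1/r}$, so that $h^{r/2-1}\asymp\psi^{-(r+2)}$. The constant in Lemma A.5 satisfies
$$\eta^2\le C\{\delta^2\log h+(\delta/\psi)^{r+2}\}\to0 .$$
For all large $p$, the process $B_j$ is thus a $2^{-j}$-component, and the distance in (A.4) is at most $2^{-j}$. Lemma A.1 completes the proof. ∎

### A.7. Proof of Corollary 3.1

Let $\psi_p$ be the relevant detection boundary. If $\psi_p=O(n^{-1/2})$, then (U) holds with $n^{-1/2}$ in place of $\psi_p$.

Otherwise, take a subsequence along which $\sqrt n\,\psi_p\to\infty$. Put $\delta_p=(\psi_pn^{-1/2})^{1/2}$ on this subsequence and $\delta_p=1$ elsewhere. Then $\sqrt n\,\delta_p\to\infty$ and $\liminf\delta_p/\psi_p=0$, so (L) excludes (U) at the scale $n^{-1/2}$.

Substituting the boundaries of Theorems 3.1 and 3.3 gives parts 1 and 2. Part 3 follows from Theorem 3.2, since $n^{-\nu}\ge n^{-1/2}$. ∎
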